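# Consensus under Frozen-State Connectivity: An Exact Criterion and Tower-Type Worst-Case Transients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convenient way to test a nonlinear network $\dot x=A(t,x)x$ for consensus is to freeze the state and check that the graph accumulated over time is connected. We determine when this test can be trusted, for scalar agents, a fixed set of tested links, and bounded nonnegative gains that are uniformly Lipschitz in the state. Given the digraph and the states on which each gain may depend, the test guarantees consensus if and only if the agents admit no partition of a certain kind, called a standoff. Deciding this is coNP-complete. When all links are tested and each gain depends on its two endpoints, it reduces to a polynomial-time condition on directed cycles. Whenever the test is valid, the disagreement of $n$ agents is halved within a time bounded by a tower of $n$ exponentials. A tower is unavoidable: there are valid networks of $n=7h$ agents, with distance-dependent gains and constants independent of $n$, that retain 90% of their disagreement for a time equal to a tower of $h$ twos.

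**Index Terms:** accumulated graph, convergence time, nonlinear consensus, varying topology.

## I. Introduction

For linear networks with varying topology, consensus is governed by the graph accumulated over time. The basic result is the following.

**Theorem 1** (Moreau [1]). *Let $A(t)$ be bounded, piecewise continuous and Metzler, with zero row sums. Suppose there are $T,\delta>0$ and a node from which, for every $t$, all nodes can be reached along links $j\to i$ with $\int_t^{t+T}a_{ij}(s)\,ds>\delta$. Then $\dot x=A(t)x$ achieves exponential consensus.*

Several nonlinear versions exist. Lin, Francis and Maggiore [2] treat switching with a dwell time under a strict subtangentiality condition. The papers [3] and, more recently, [4] treat gains that are products of a time signal and a positive function of the states.

For general gains $a_{ij}(t,x)$, Wu [5, Theorem 3] imposes connectivity on the graph accumulated along solutions. Since solutions are rarely known, [5, Corollary 1] proposes to integrate at a *frozen* state instead. It asks that $\int_{t_k}^{t_{k+1}}a_{ij}(t,x)\,dt\ge B_{ij}(x)$ for all $x$, where $B$ is continuous and its graph is quasi-strongly connected.

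Frozen-state conditions go back to Manfredi and Angeli, whose work is the closest to this note. They proved exponential consensus for monotone networks [6], obtained necessary and sufficient conditions for monotone networks with unilateral interactions [7], and gave a criterion and a counterexample for non-monotone networks [8]. We claim no priority for the fact that a frozen test can fail. The following example shows that [5, Corollary 1] does not hold as stated.

**Example 1.** Let $n=3$ and $p(t)=\frac12+\frac14\sin t$. Take the nonzero gains
$$a_{23}=p+\dot p,\qquad a_{21}=1-p-\dot p,\qquad a_{12}=a_{32}=(x_2-p(t))^2 .$$
At every frozen state, each has integral at least $\pi/16$ over a period, so the accumulated graph is strongly connected. Yet $x(t)=(0,p(t),1)$ is a solution. Agent 2 moves so as to remain at the zero of $a_{12}$ and $a_{32}$.

On the other hand, we shall see that the test is valid on the directed chain simulated in [5], whatever the Lipschitz dependence on the state. This raises a question which, to our knowledge, has not been posed. *On exactly which networks does frozen-state connectivity imply consensus, and how long can consensus then take?*

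We answer it for bounded, uniformly Lipschitz gains and a fixed set of tested links. Neither monotonicity nor reciprocity is assumed. The contributions are the following.

1. We give a necessary and sufficient combinatorial condition, for every digraph and every specification of the states that each gain may use (Theorem 2). When it fails, a periodic system passes the test and disagrees on an open set of initial states. When it holds, we obtain an explicit exponential rate.

2. When all links are tested and each gain depends on its endpoints, the condition becomes a statement about two nodes and directed cycles (Theorem 3). In general it is coNP-complete (Proposition 1). Particular sufficient cases may overlap with [8]; the contribution is the exact boundary.

3. Where the test is valid, the worst-case time to halve the disagreement is a tower of exponentials of height linear in $n$, already for distance-dependent gains with fixed constants (Theorems 2 and 4). For state-independent gains it is at most $\exp(O(n^2))$. Chazelle [9] found a tower of logarithmic height for a different quantity, the time until a flocking network stops switching.

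*Organization.* Section II contains the setting and two lemmas. Section III presents the main results, and Section IV constructs the slow network.

*Notations.* A link $j\to i$, with tail $j$ and head $i$, means that $i$ listens to $j$. It *enters* a set $U$ if $i\in U$ and $j\notin U$. Paths and cycles are directed, and a path may have length zero. A digraph is *quasi-strongly connected* (QSC) if some node, called a center, reaches all nodes. We write $\Delta(x)=\max_i x_i-\min_i x_i$ and $r_+=\max\{r,0\}$. The $n$-fold iterate of $\exp$ is $\exp^{[n]}$, and $2\uparrow\uparrow h$ is a tower of $h$ twos.

## II. Preliminary Results

### A. Problem setting

Let $G=(V,E)$ be a loopless digraph on $V=\{1,\dots,n\}$, with $n\ge2$. Consider
$$\dot x_i=\sum_{j\to i}a_{ij}(t,x)(x_j-x_i),\qquad x\in D=[0,1]^n. \tag{1}$$
We write $a_e=a_{ij}$ when $e$ is the link $j\to i$.

An *architecture* consists of $G$, a set $F\subseteq E$ of *tested* links, and a set $S_e\subseteq V$ for each link $e$. We say that $e$ *senses* the agents in $S_e$.

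**Assumption A1.** There are $T,\mu,L>0$ such that:

1. each $a_e:\mathbb R_+\times D\to[0,1]$ is measurable in $t$;
2. $|a_e(t,x)-a_e(t,y)|\le L\max_{k\in S_e}|x_k-y_k|$, where an empty maximum is $0$;
3. for every $e\in F$, $t\ge0$ and $x\in D$,
$$\int_t^{t+T}a_e(s,x)\,ds\ge\mu. \tag{2}$$

Other cubes and other bounds on the gains reduce to these by an affine change of state and a rescaling of time.

Solutions exist, are unique and remain in $D$. Each solution also solves the linear system
$$\dot y_i=\sum_{j\to i}u_{ij}(t)(y_j-y_i),\qquad u_{ij}(t)\in[0,1], \tag{3}$$
with $u_e(t)=a_e(t,x(t))$. The transition matrices of (3) are stochastic, so $\max_i y_i$ is nonincreasing and $\min_i y_i$ is nondecreasing.

**Definition 1.** An architecture is *sound* if, for all gains satisfying A1, every solution of (1) satisfies $\Delta(x(t))\to0$.

**Remark 1.** On $D$, the Hilbert distance between $x+\mathbf 1$ and $\mathbf 1$ lies between $\Delta(x)/2$ and $\Delta(x)$. Our estimates therefore hold, up to a factor 2, in the metric used in [5].

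### B. Standoffs

In Example 1, two agents stay apart because the links entering them sense a third agent, which they keep in motion. The following definition isolates this structure.

**Definition 2.** A *standoff* is a partition of $V$ into nonempty *camps* $C_1,\dots,C_m$, with $m\ge2$, and a possibly empty set $W$, such that:

- **(S1)** each $w\in W$ is the end of two paths that start in different camps and have all their other nodes in $W$;
- **(S2)** each tested link that enters a camp senses an agent of $W$.

The paths in (S1) need not be disjoint.

**Lemma 1.** *Let $U_1,\dots,U_m$ be disjoint nonempty sets whose union reaches every node. Let $R(i)$ be the set of indices $k$ for which some path from $U_k$ to $i$ uses no link entering any of $U_1,\dots,U_m$. Put*
$$C_k=\{i:R(i)=\{k\}\},\qquad W=\{i:|R(i)|\ge2\}.$$
*These sets partition $V$ and satisfy (S1). Moreover, $U_k\subseteq C_k$, and every link entering $C_k$ enters $U_k$.*

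*Proof.* Take a path from the union to $i$, and restart it at its last node in the union. This shows that $R(i)\ne\emptyset$. Clearly $R(i)=\{k\}$ on $U_k$.

If $j\to i$ enters none of $U_1,\dots,U_m$, then $R(j)\subseteq R(i)$. Such a link cannot enter $C_k$, which proves the last assertion. The same inclusion shows that a path witnessing $k\in R(w)$, for $w\in W$, runs first in $C_k$ and then in $W$. This gives (S1). ∎

### C. Accumulated weights

For (3), the *weight* of a set of links on an interval $I$ is the sum of $\int_Iu_e(t)\,dt$ over those links. We need a quantitative form of Theorem 1. Estimates of this kind are standard, and a proof is given in the Appendix.

**Lemma 2.** *Consider (3) with at most $n$ agents on $I=[t_0,t_1]$. Let $0<\theta\le1$ and $\ell>0$. Suppose that, for any two disjoint nonempty sets $X,Y$, the links entering $X$ or $Y$ have weight greater than $\theta$ on every subinterval of length $\ell$.*

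1. *With $\rho=\theta\,\mathrm e^{-n\ell}/n$, we have $\Delta(y(t+n\ell))\le(1-\rho^n)\Delta(y(t))$ whenever $[t,t+n\ell]\subseteq I$.*
2. *If $\ell\ge K\ge n$, $\theta=1/(nK)$, and $I$ has length $f(\ell):=\exp(3\ell^3)$, then $\Delta(y(t_1-\ell))\le\Delta(y(t_0))/K$.*

## III. Main Results

**Theorem 2.** *For any architecture, the following are equivalent.*

- *(a) It is sound.*
- *(b) It has no standoff.*
- *(c) For all gains satisfying A1, all solutions and all $t\ge0$, we have $\Delta(x(t+\tau))\le\frac12\Delta(x(t))$, where*
$$\tau=\exp^{[n]}(K^4),\qquad K=\max\Big\{12,\;n,\;T,\;\frac{2+3LT}{\mu}\Big\}.$$

*If there is a standoff, then some gains satisfying A1, periodic and piecewise constant in $t$, fail to achieve consensus on a nonempty open set of initial states.*

*Proof.* Clearly (c) implies (a).

*(b) implies (c).* Fix a solution and measure weights with $u_e(t)=a_e(t,x(t))$. Put
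$$\theta=\frac1{nK},\qquad \ell_{n+1}=K,\qquad \ell_m=f(\ell_{m+1})\quad(1\le m\le n).$$
We prove the following statement by downward induction, for $m=n+1,\dots,2$.

> $(P_m)$ For any $m$ disjoint nonempty sets, the links entering at least one of them have weight greater than $m\theta$ on every interval of length $\ell_m$.

The statement $(P_{n+1})$ is vacuous. Let $2\le m\le n$ and assume $(P_{m+1})$. Suppose that $(P_m)$ fails for sets $U_1,\dots,U_m$ on an interval $I$ of length $\ell_m$.

The set of nodes not reachable from $\bigcup_kU_k$ has no entering link. It must be empty, since otherwise adding it to the family would contradict $(P_{m+1})$. Lemma 1 now gives camps $C_1,\dots,C_m$ and a set $W$ satisfying (S1), and
$$\text{the links entering camps have weight at most } m\theta\le 1/K \text{ on } I. \tag{4}$$

Fix a camp $C_k$. Let $y$ solve (3) on $C_k$ with only the links internal to $C_k$, and let $y$ agree with $x$ at the start of $I$. Variation of constants, stochasticity and (4) give
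$$|x_i(t)-y_i(t)|\le 1/K\qquad(i\in C_k,\ t\in I).$$

Let $X,Y\subseteq C_k$ be disjoint and nonempty. Apply $(P_{m+1})$ to $X$, $Y$ and the other $m-1$ camps, and subtract the weight in (4). The internal links entering $X$ or $Y$ then have weight greater than $\theta$ on every subinterval of length $\ell_{m+1}$.

Let $J$ consist of the last $T$ time units of $I$. Since $T\le\ell_{m+1}$, Lemma 2 shows that all values $y_i(t)$, with $i\in C_k$ and $t\in J$, lie in one interval of length $1/K$. This holds for each camp. Hence every agent outside $W$ varies by at most $3/K$ on $J$.

There is no standoff, so some tested link $e$ enters a camp and senses no agent of $W$. Freezing the state at any $t_*\in J$ gives
$$\int_Ju_e(t)\,dt\ \ge\ \int_Ja_e(t,x(t_*))\,dt-\frac{3LT}{K}\ \ge\ \mu-\frac{3LT}{K}\ \ge\ \frac2K .$$
This contradicts (4) and completes the induction.

By $(P_2)$, Lemma 2 applies to the whole system with $\ell=\ell_2$. Thus $\Delta$ contracts by a factor $1/K$ within time $\ell_1$. Finally, $f(\ell)^4\le\exp(\ell^4)$ for $\ell\ge12$, so $\ell_1\le\exp^{[n]}(K^4)$.

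*A standoff contradicts (a).* Put $c_k=2^{-k}$ and $\delta=2^{-m}/7$. The $c_k$ are at least $7\delta$ apart. We first define a periodic schedule $u_e(t)\in\{0,1\}$ in which links entering camps are always off.

For each $w\in W$ and each of its two paths in (S1), starting in $C_k$ say, the period contains a phase in which exactly the links of that path are on. The first node of the path is constant during this phase, and $x_w$ converges to its value uniformly over initial states in $D$. Make the phase long enough that the two differ by at most $\delta$ throughout its last time unit, denoted $J_{w,k}$.

Add one phase of unit length in which all links not entering a camp are on. Let $T$ be the total period.

Set $a_e=u_e$, except for tested links entering a camp. For such a link, choose $w\in S_e\cap W$ and set
$$a_e(t,x)=\big(|x_w-c_k|-3\delta\big)_+\qquad\text{for } t\in J_{w,k}\ (\mathrm{mod}\ T), \tag{5}$$
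for the two indices $k,k'$ associated with $w$. Let $a_e=0$ at all other times. At any frozen state, its integral over a period is at least $|c_k-c_{k'}|-6\delta\ge\delta$. Thus A1 holds with $L=1$ and $\mu=\delta$.

Take any initial state with $|x_i(0)-c_k|<\delta$ for all $k$ and all $i\in C_k$. Along the solution of (3) under the schedule, these inequalities persist, and $|x_w-c_k|\le2\delta$ on $J_{w,k}$. All gains (5) therefore vanish along it, so it is also the solution of (1). It satisfies $\Delta(x(t))\ge5\delta$ for all $t$. ∎

**Corollary 1.**

1. *If each link senses at most its own head, the architecture is sound if and only if $(V,F)$ is QSC.*
2. *If each link senses all agents, as in [5], the architecture is sound if and only if $(V,F)$ is QSC and every node has at most one in-neighbor in $G$.*

*Proof.* If $(V,F)$ is not QSC, it has two strong components that no tested link enters. Gains equal to $1$ on $F$ and $0$ elsewhere then fail to give consensus.

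Suppose that $(V,F)$ is QSC. Of any two camps, one omits a given center and is therefore entered by a tested link. In case 1, this link violates (S2).

In case 2, if $w$ has two in-neighbors, then $W=\{w\}$ with singleton camps is a standoff. If all in-degrees are at most one, then (S1) forces $W=\emptyset$, and (S2) fails again. ∎

In most models a gain depends on the two agents it connects. The *pairwise architecture* of $G$ has $F=E$ and $S_{j\to i}=\{i,j\}$.

**Theorem 3.** *The pairwise architecture of $G$ is unsound if and only if there are distinct nodes $p,q$ such that*

- *every link into $p$ lies on a cycle avoiding $q$, and*
- *every link into $q$ lies on a cycle avoiding $p$.*

*The criterion is unchanged if only gains of the form $a_{ij}(t,|x_j-x_i|)$ are admitted.*

*Proof.* In this architecture, (S2) says that no link joins two different camps.

Suppose that $p,q$ exist. Let $N$ be the set of nodes reachable from neither. Apply Lemma 1 to $\{p\}$, $\{q\}$ and, if it is nonempty, $N$. No link enters $N$, so a link entering a camp has head $p$ or $q$.

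If $j\to p$, then some path from $p$ to $j$ avoids $q$. Hence $j$ lies in the camp of $p$ or in $W$. The same holds for $q$, so the partition is a standoff.

Conversely, suppose there is a standoff. For $Z\subseteq V$, let $R_Z(j)$ be the set of $z\in Z$ having a path to $j$ that contains no other node of $Z$. Call $Z$ *good* if $|Z|\ge2$ and every link $j\to z$ with $z\in Z$ satisfies
$$z\in R_Z(j)\quad\text{or}\quad|R_Z(j)|\ge2. \tag{6}$$

To obtain a good set, consider the subgraph induced by each camp, and choose one node from each of its source strong components. Every node of a camp is then reachable from $Z$ inside that camp. Consider a link $j\to z$ with $z\in Z$. If $j$ is in the camp of $z$, it lies in the same strong component, so $z\in R_Z(j)$. Otherwise $j\in W$, and (S1) gives $|R_Z(j)|\ge2$.

We next shrink any good set with $|Z|\ge3$. For $z\in Z$, put
$$Q(z)=\Big(\bigcup_{j\to z}R_Z(j)\Big)\setminus\{z\}.$$
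For $v\in Z$, the set $R_{Z\setminus\{v\}}(j)$ contains $R_Z(j)\setminus\{v\}$. If $v\in R_Z(j)$, it also contains $Q(v)$, by concatenation of paths. There are two cases.

- If some $v\in Z$ has $|Q(v)|\ge2$, these two inclusions show that $Z\setminus\{v\}$ is good.
- Otherwise $|Q(z)|\le1$ for all $z\in Z$. Then the first alternative in (6) always holds, and it survives the removal of any element of $Z$.

We thus reach a good set $\{p,q\}$. For a set of two elements, (6) means $z\in R_Z(j)$, which is the stated cycle condition.

It remains to make the counterexample distance-dependent. A link entering a camp $C_l$ has the form $w\to i$ with $w\in W$. Replace (5) by
$$\Big(\big|\,|x_w-x_i|-|c_k-c_l|\,\big|-3\delta\Big)_+ .$$
For $k\ne k'$, the numbers $|c_k-c_l|$ and $|c_{k'}-c_l|$ are distinct multiples of $7\delta$, because $c_k+c_{k'}$ is not a power of two. The argument following (5) therefore applies, with $L=2$. ∎

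**Example 2.** Theorem 3 gives the following for pairwise architectures.

1. Directed cycles, tournaments and acyclic QSC digraphs are sound.
2. A digraph in which every link has its reverse is sound if and only if it is complete. Indeed, any two nonadjacent nodes can serve as $p,q$. The gains in the two directions are not required to be equal.
3. Suppose a leader has no incoming link and reaches all nodes. The network is sound if and only if every follower has an in-neighbor that it cannot reach.

The condition of Theorem 3 can be checked in polynomial time, by computing the strong components of $G-q$ for each node $q$. General architectures are harder, as the Appendix shows.

**Proposition 1.** *Deciding whether an architecture is sound is coNP-complete.*

The bound in Theorem 2 may look like an artifact of the induction. Our last result shows that a tower of linear height is necessary.

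**Theorem 4.** *For every $h\ge1$, there is a digraph on $n=7h$ nodes, with in-degrees at most three, whose pairwise architecture is sound and has the following property. There are gains $a_{ij}(t,|x_j-x_i|)$ satisfying A1 with $T=360$, $\mu=1/2$, $L=2$, and a solution such that*
$$\Delta(x(0))=1,\qquad \Delta(x(t))\ge\tfrac9{10}\quad\text{for }0\le t\le2\uparrow\uparrow h .$$

**Remark 2.** For state-independent gains with $(V,F)$ QSC and $T,\mu$ fixed, part 1 of Lemma 2 gives a halving time $\exp(O(n^2))$. The same holds for state-dependent gains once $\Delta(x)\le\mu/(2LT)$, since (2) then holds along the solution with $\mu/2$ in place of $\mu$. The tower is therefore a transient that linearization at consensus does not detect.

## IV. A Slow Network

This section proves Theorem 4. We start from the familiar fact that agents who copy one another in longer and longer steps can preserve two different values; see, e.g., [10]. The new ingredient is a cascade of rings. Each ring circulates the values $0$ and $1$ and is refreshed by an exponentially slower ring. The fastest ring keeps all idle agents moving, which allows the slow rings to pass the frozen test.

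### A. The graph

The nodes are $1,\dots,n=7h$. The *beacon* is node $n$. Write $(k,i)=7(k-1)+i$ for $1\le k\le h$ and $0\le i\le6$, omitting $(1,0)$. *Level* $k$ consists of the *ring* $(k,1),\dots,(k,6)$ and, for $k\ge2$, the *gate* $(k,0)$. The links are
$$v\to v+1\ \ (v<n),\qquad n\to v\ \ (v<n),\qquad (k,6)\to(k,1)\ \ (1\le k\le h).$$

All in-degrees are at most three. If $p<q$, every path from $p$ to $n$ contains $q$, since a link increases the index by at most one. Thus $n\to p$ lies on no cycle avoiding $q$. By Theorem 3, the pairwise architecture is sound.

### B. The schedule

Put
$$\tau_h=30,\qquad \tau_{k-1}=6\tau_k2^{\tau_k}\quad(1\le k\le h),$$
so that $\tau_0\ge2\uparrow\uparrow h$. We work on $[0,\tau_0)$.

*Step* $\sigma=0,1,\dots$ of level $k$ is the interval $[\sigma\tau_k,(\sigma+1)\tau_k)$. Steps $6r,\dots,6r+5$ form a *round*. For $k\ge2$, each step of level $k-1$ is a union of rounds of level $k$. Steps of level $h$ are called *ticks*.

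In step $\sigma$, ring agent $(k,i)$ has the following role.

| $\sigma-i \bmod 6$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| role | receives 0 | holds 0 | free | receives 1 | holds 1 | free |

The gate $(k,0)$ has the same role as $(k,6)$ whenever the bit that $(k,6)$ receives or holds is being held by $(k-1,6)$. At other times the gate is free. An agent is *busy* if it receives or holds. The beacon is neither busy nor free.

Define $u_e(t)\in\{0,1\}$ by three rules, where listening means $u_e=1$.

1. A busy agent listens to exactly its busy in-neighbors.
2. A free agent listens to all its in-neighbors during the first time unit of each tick. For the rest of the tick it listens only to the beacon.
3. The beacon listens to $(h,6)$ exactly when that agent holds a bit.

The table and the rules have the following consequences.

- A holder in a ring has no busy in-neighbor, so it is constant during its step.
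- A receiver in a ring listens to its ring predecessor, which holds the same bit. Agent $(k,1)$ also listens to the gate when the gate holds that bit. We call such a step a *refresh* of that bit.
- A busy gate listens only to $(k-1,6)$, which holds the same bit. A gate holding a bit has received it in the preceding step, since both steps belong to one round.

Let $\xi$ solve (3) with $\xi_{(k,2)}(0)=1$ for all $k$, and with all other initial states equal to $0$. In step $0$, each holder is exactly at its bit.

### C. The two values survive

The *error* of a busy agent is its distance from its bit. Put $\eta_0=0$ and $\eta_k=\eta_{k-1}+108(2/\mathrm e)^{\tau_k}$. Since the $\tau_k$ are distinct integers,
$$\eta_h\le108\sum_{j\ge30}(2/\mathrm e)^j<\frac1{20}. \tag{7}$$
We prove by induction on $k$ that every holder in ring $k$ has error at most $\eta_k$ on $[0,\tau_0)$.

Fix a bit, and let $\epsilon_\sigma$ be the error of its holder in ring $k$ during step $\sigma$. Thus $\epsilon_0=0$. Put
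$$\gamma=\mathrm e^{-\tau_k},\qquad M=6\tau_{k-1}/\tau_k=36\cdot2^{\tau_k}.$$
The receiver in one step is the holder in the next, and its initial error is at most $1$. In a step that is not a refresh, therefore,
$$\epsilon_{\sigma+1}\le\epsilon_\sigma+\gamma .$$
For $k=1$ there are only $M/6$ steps, so $\epsilon_\sigma\le M\gamma/6\le\eta_1$.

Let $k\ge2$. By the induction hypothesis, a gate that holds a bit has error at most $\eta_{k-1}+\gamma$. In a refresh the receiver listens to two agents, so
$$\epsilon_{\sigma+1}\le\frac{\epsilon_\sigma+\eta_{k-1}+\gamma}{2}+\gamma^2\le\frac{\epsilon_\sigma+\eta_{k-1}}2+\gamma .$$
Set $g_\sigma=(\epsilon_\sigma-\eta_{k-1})_+$. Then $g_{\sigma+1}\le g_\sigma+\gamma$ in every step, and $g_{\sigma+1}\le g_\sigma/2+\gamma$ in a refresh.

A round of level $k-1$ consists of $M$ steps of level $k$. It contains a refresh, because $(k-1,6)$ holds the bit during one of its six steps. Hence
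$$g_{(r+1)M}\le\tfrac12g_{rM}+M\gamma .$$
It follows that $g_{rM}\le2M\gamma$, and so $g_\sigma\le3M\gamma=108(2/\mathrm e)^{\tau_k}$. This completes the induction.

Each ring always contains a holder of each bit. By (7) and continuity, $\Delta(\xi(t))\ge9/10$ on $[0,\tau_0]$.

### D. The frozen test holds

For a link $e=(j\to i)$, put $d_e(t)=|\xi_j(t)-\xi_i(t)|$. Fix a round $I\subseteq[0,\tau_0)$ of level $h$, and number its ticks $0,\dots,5$. Let $J_0$ and $J_1$ be the last time units of ticks $2$ and $5$.

Agent $(h,6)$ holds $0$ in tick $1$ and holds $1$ in tick $4$. The beacon is therefore constant in ticks $2$ and $5$, within $1/20+\mathrm e^{-30}$ of $0$ and of $1$ respectively. An agent that is free throughout $I$ has listened only to the beacon for $28$ time units before each $J_b$. Thus such an agent, like the beacon, is within $1/10$ of $b$ on $J_b$, for $b=0,1$.

We claim that each link $e$ satisfies one of the following:

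- **(i)** $u_e=1$ for at least one time unit in $I$;
- **(ii)** $d_e\le1/10$ on one of $J_0,J_1$, and $d_e\ge8/10$ on the other.

Alternative (i) holds if the head of $e$ is the beacon or is free during some tick of $I$. This covers all heads in level $h$.

Otherwise the head is busy and lies in a level $k<h$. The tail is then the beacon or lies in a level at most $k$, and roles in these levels are constant on $I$. If the tail is busy, (i) holds by rule 1. If not, the tail is within $1/10$ of $b$ on $J_b$. The head is either a holder in a ring, or listens only to holders of its own bit, whose errors are at most $1/20+\mathrm e^{-30}$. After the first tick of $I$, it is therefore within $1/10$ of its bit. This gives (ii).

Now define, for $r=|x_j-x_i|\in[0,1]$,
$$a_e(t,r)=\begin{cases}\max\{u_e(t),\,|r-d_e(t)|\},&t<\tau_0,\\ 1,&t\ge\tau_0.\end{cases}$$
These gains take values in $[0,1]$ and satisfy the Lipschitz condition with $L=2$. Along $\xi$ they equal $u_e$ before time $\tau_0$, so $\xi$ solves (1) on $[0,\tau_0]$.

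Freeze $r$. The integral of $a_e$ over $I$ is at least $1$ in case (i). In case (ii), the triangle inequality gives
$$\int_{J_0\cup J_1}|r-d_e(t)|\,dt\ge\frac7{10}.$$
Every interval of length $360$ contains an interval $[180j,180(j+1))$ with $j$ an integer. Since $180$ divides $\tau_0$, that interval is either a round as above or lies after $\tau_0$. Hence (2) holds with $T=360$ and $\mu=1/2$. This proves Theorem 4. ∎

## V. Conclusion

Under Assumption A1, frozen-state connectivity guarantees consensus exactly when the architecture has no standoff. Even then, the guarantee is much weaker than its linear counterpart: with fixed constants, the worst-case halving time is a tower of height linear in $n$. We have not determined the leading coefficient of this height, which our bounds place between $1/7$ and $1$. Tests whose set of links varies with the frozen state also remain to be classified.

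## VI. Appendix

*Proof of Lemma 2.* For part 1, shift time so that $t=0$. We may assume that $\min_iy_i(0)=0$ and $\max_iy_i(0)=1$. Define the disjoint sets
$$X_r=\{i:y_i(r\ell)<\rho^r/2\},\qquad Y_r=\{i:1-y_i(r\ell)<\rho^r/2\}.$$
The functions $z_i=\mathrm e^{nt}y_i$ satisfy $\dot z_i\ge\sum_ju_{ij}z_j\ge0$. Consequently,
$$y_i((r+1)\ell)\ge \mathrm e^{-n\ell}\Big(y_i(r\ell)+\sum_jy_j(r\ell)\int_{r\ell}^{(r+1)\ell}u_{ij}(s)\,ds\Big).$$
Thus $X_{r+1}\subseteq X_r$. Moreover, an agent of $X_r$ that receives weight greater than $\theta/n$ from outside $X_r$ does not belong to $X_{r+1}$. The same statements hold for $Y_r$, by considering $1-y$.

While both sets are nonempty, the hypothesis supplies such an agent in one of them, so $|X_r|+|Y_r|$ decreases. One of $X_{n-1},Y_{n-1}$ is therefore empty. Since $\rho\le1/2$, we obtain $\Delta(y(n\ell))\le1-\rho^{n-1}/2\le1-\rho^n$.

For part 2, note that $\rho^{-1}=n^2K\mathrm e^{n\ell}\le\mathrm e^{2\ell^2}$, so $\rho^{-n}\le\mathrm e^{2\ell^3}$. Applying part 1 a total of $\lceil\mathrm e^{2\ell^3}\ln K\rceil\le\ell\,\mathrm e^{2\ell^3}$ times gives a contraction factor at most $1/K$. This takes time at most $\ell^3\mathrm e^{2\ell^3}\le f(\ell)-\ell$. ∎

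*Proof of Proposition 1.* By Theorem 2, a standoff certifies unsoundness, and it can be verified in polynomial time.

For hardness, take a CNF formula with at least one variable and one clause. Create a node $r$, a node for each clause, and nodes for both literals of each variable. Use the following links, all tested:

- $r\to c$ for each clause $c$, sensing no agent;
- $c\to\lambda$ for every clause $c$ and every literal $\lambda$, sensing the literals that occur in $c$;
- $\lambda\to\bar\lambda$ for each literal $\lambda$, sensing $\lambda$ and $\bar\lambda$.

Given a satisfying assignment, let $W$ consist of the true literals. Let one camp consist of the false literals, and the other of $r$ and the clauses. This is a standoff.

Conversely, consider any standoff. By (S1), neither $r$ nor a clause belongs to $W$. By (S2), they all lie in one camp. Two complementary literals cannot both belong to $W$, since the paths in (S1) could then start only in that camp.

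A second camp contains a literal, so it is entered by a link from every clause. By (S2), every clause contains a literal of $W$. Setting the literals of $W$ to true therefore extends to a satisfying assignment. Hence the architecture is sound exactly when the formula is unsatisfiable. ∎
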